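# The Price of Adversary in Private Data Contracts: A Sharp Bound and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of private data must price it for honest customers, knowing that an attacker can buy from the same menu. Naghizadeh and Sinha measured the resulting loss by the *Price of Adversary* ($PoAdv$) and bounded it for three classes of attackers. We strengthen their theorem in the same model: honest benefits are concave with increasing differences, and the attack cost is convex. For every such cost, we bound $PoAdv$ by a convex program and prove that this is the best possible bound given the optimal non-adversarial menu. We also determine exactly when $PoAdv$ is one and when it is finite. For rational piecewise linear inputs, we prove that the optimal adversarial revenue is NP-hard to compute and has a fully polynomial-time approximation scheme.

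## 1 Introduction

Accurate answers to database queries are worth more to customers, and they also do more damage when misused. A seller who cannot recognize attackers therefore has to choose accuracy, prices and fines together. Naghizadeh and Sinha (2018), henceforth NS, formulated this task as a screening problem with $n$ honest types and one adversarial type.

Their Theorem 2 bounds the revenue loss by repairing the menu that would be optimal without the adversary. It leaves three gaps. For strong adversaries the repair may return nothing. When it does return a menu, the bound can exceed the true $PoAdv$ by an arbitrary factor (Section 6). Finally, the difficulty of the exact problem is supported only by running times in experiments.

**Technical contributions:** We close these gaps for continuous concave benefits with increasing differences and any continuous convex attack cost.

1. We bound $PoAdv$ by a convex program built from the non-adversarial menu. For every such menu, some market with that optimal menu attains the bound (Theorem 1).
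2. We give necessary and sufficient conditions for $PoAdv=1$ and for $PoAdv<\infty$ (Theorem 2).
3. We show that computing $PoAdv$ is NP-hard, even with equally likely types and a linear attack cost (Theorem 3).
4. We compute a menu within a factor $1+\eta$ of the optimal adversarial revenue in $O(n^5/\eta^3)$ operations, counting univariate maximization and root finding as single operations. For rational piecewise linear inputs the running time is polynomial in the input length and $1/\eta$ (Theorem 4).

The last guarantee is multiplicative in *net* revenue. It therefore holds even when attacks cancel nearly all honest payments. Proofs that are sketched in the text are given in full in the appendix.

## 2 Background

**Privacy levels:** A contract permits queries that are answered with $\epsilon$-differential privacy (Dwork et al. 2006), where $\epsilon\in[0,1]$. A larger level $\epsilon$ means less noise. We use no other property of differential privacy.

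**The earlier bound:** Let $R^*$ be the optimal revenue without adversaries, $\rho$ the fraction of adversaries, and $q_i$ the share of type $i$ among honest buyers. NS compare the attack cost $C$ with a price curve through the optimal non-adversarial contracts. Their Theorem 2 has three cases.

- *Low $C$*, below the curve: $PoAdv=1$.
- *High $C$*, above the curve: $PoAdv\le R^*/(\bar p\min_i q_i)$, provided that a fine turns one of those contracts into a deterring contract with price at least $\bar p>0$.
- *Intermediate $C$*, crossing the curve:
$$PoAdv\le \frac{R^*}{\max\{\widehat R-\Delta\frac{\rho}{1-\rho},\ R^*-\alpha\frac{\rho}{1-\rho}\}}. \tag{1}$$

Here $\widehat R$ is the honest revenue of the repaired menu, and $\alpha$ is the adversary's gain from the original menu. The number $\Delta$ is the largest excess of $C$ over the curve before their last crossing.

## 3 Model

We use the model of NS and take all functions to be continuous, so that optima exist.

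**Contracts:** A contract $(p,\epsilon,s)$ consists of a price $p\ge0$, a level $\epsilon\in[0,1]$ and a fine $s\ge0$ for misuse.

**Buyers:** An honest buyer has type $i\in\{1,\dots,n\}$ with probability $q_i>0$. He incurs the fine with probability $\gamma\in(0,1]$, so his utility is $b_i(\epsilon)-p-\gamma s$. Each $b_i$ is concave and nondecreasing, with $b_i(0)=0$, and $b_n(1)>0$. The benefits have *increasing differences* (ID): each $d_i=b_{i+1}-b_i$ is nondecreasing.

A fraction $\rho\in(0,1)$ of buyers is adversarial. An adversary gains $C(\epsilon)-p-s$, and the seller loses the same amount. The function $C$ is convex and nondecreasing, with $C(0)=0$.

These assumptions hold throughout. Derivatives are right derivatives, and $r^\pm=\max\{\pm r,0\}$.

### 3.1 The seller's problem

A menu $(p_i,\epsilon_i,s_i)_{i\le n}$ is *feasible* if it meets two requirements. First, each honest type weakly prefers his own contract to the others (IC) and to leaving (IR). Second, the steady revenue constraints $p_i\ge(1-\phi)(p_i+\gamma s_i)$ hold, for a given $\phi\in[0,1]$. The seller maximizes
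$$(1-\rho)\sum_i q_i(p_i+\gamma s_i)-\rho\max_i\big(C(\epsilon_i)-p_i-s_i\big)^+ .$$
Let $R_A^*$ be the maximum, and let $R^*$ be the maximum of $\sum_iq_i(p_i+\gamma s_i)$. Then $PoAdv=(1-\rho)R^*/R_A^*$. A positive number divided by zero is read as $\infty$.

### 3.2 Eliminating prices and fines

Define
$$\kappa=1-\phi+\frac{\phi}{\gamma},\qquad c=\frac C\kappa,\qquad \mu=\frac{\rho\kappa}{1-\rho},\qquad Q_i=\sum_{j\ge i}q_j .$$
Let $X=\{x:0=x_0\le x_1\le\dots\le x_n\le1\}$. For $x\in X$, put $t_0(x)=0$ and
$$t_i(x)=\sum_{j\le i}\big(b_j(x_j)-b_j(x_{j-1})\big)=b_i(x_i)-\sum_{j<i}d_j(x_j), \tag{2}$$
$$R(x)=\sum_iq_it_i(x)=\sum_iQ_i\big(b_i(x_i)-b_i(x_{i-1})\big),$$
$$\Phi(x)=R(x)-\mu\max_{0\le i\le n}\big(c(x_i)-t_i(x)\big),\qquad V=\max_X\Phi .$$

The next lemma combines the price formula of NS (their Theorem 1) with an explicit choice of fines.

**Lemma 1.** *For $x\in X$, the contracts $\big((1-\phi)t_i(x),\,x_i,\,\phi t_i(x)/\gamma\big)$ are feasible and earn $(1-\rho)\Phi(x)$. Every feasible menu is weakly outperformed by one of this form, both with and without adversaries. Hence $R^*=\max_XR$ and $PoAdv=R^*/V$.*

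*Proof Sketch.* For a fixed honest payment $t=p+\gamma s$, the largest permitted fine makes the adversary pay $\kappa t$. The rest is the usual screening argument. ∎

We extend the prices to a curve. For $u<x_n$, let $k_x(u)=\min\{k:x_k>u\}$, and put
$$P_x(z)=\int_0^z b'_{k_x(u)}(u)\,du\qquad(0\le z\le x_n).$$
Then $P_x(x_i)=t_i(x)$, and $P_x-b_i$ is constant on $[x_{i-1},x_i]$. If $x'\le x$ coordinatewise, then $k_{x'}\ge k_x$ on $[0,x'_n)$. Thus ID gives
$$x'\le x\ \Longrightarrow\ P_{x'}-P_x\text{ is nondecreasing on }[0,x'_n]. \tag{3}$$

## 4 Analysis of the Price of Adversary

The function $\Phi$ need not be concave, because the $d_j$ need not be convex. Our first result shows that, among all markets with a given optimal non-adversarial menu, a worst one can nevertheless be solved by convex programming.

**Definition 1.** Fix $a\in X$. Let $v_j=\frac{t_j(a)-t_{j-1}(a)}{a_j-a_{j-1}}$ if $a_j>a_{j-1}$, and $v_j=0$ otherwise. The *lower market* of $a$ has benefits
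$$\underline b_i(z)=\int_0^zm_i(u)\,du,\qquad m_i(u)=\max\big(\{0\}\cup\{v_j:j\le i,\ a_j>u\}\big).$$
All its other parameters are unchanged, and underlined symbols refer to it. Put
$$L(a)=\max\{\underline\Phi(x):x\in X,\ x\le a\}. \tag{4}$$

The benefits $\underline b_i$ depend only on the levels and payments of the menu $a$.

**Theorem 1.** *Under the assumptions of Section 3, the following hold.*

1. *For each $a\in X$, program (4) maximizes a concave function over a polytope. Each maximizer $x$ satisfies $\Phi(x)\ge L(a)\ge\Phi(a)$.*
2. *If $x^*$ is an optimal non-adversarial vector, that is, a maximizer of $R$, then*
$$PoAdv\le\frac{R^*}{L(x^*)}. \tag{5}$$
3. *The lower market of $x^*$ satisfies the assumptions of Section 3. The vector $x^*$ is non-adversarially optimal in it, with the same payments. Its price of adversary equals $R^*/L(x^*)$, for every $C,\rho,\gamma$ and $\phi$.*

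*Proof Sketch.* On $[0,a_j)$, the slope of $\underline d_j$ is $(v_{j+1}-m_j)^+$, which is nondecreasing. By (2), each $\underline t_i$ is then concave on the polytope. Concavity of the true benefits and ID give $t_i\ge\underline t_i$ there. Finally, in the lower market it never helps to raise $x_i$ above $a_i$. ∎

By part 3, no valid bound that depends only on the non-adversarial menu and on $q,C,\rho,\gamma,\phi$ can be smaller than (5), at any value of these data. The repair of NS also consults the $b_i$ when it reassigns buyers. Part 1 covers this as well: if Lemma 1 turns their output into $a$, then $(1-\rho)L(a)$ is at least the revenue of that output.

Theorem 1 also gives an explicit bound that does not depend on $\rho$.

**Corollary 1.** *If $\theta\in(0,1]$ and $C(\theta x_i^*)\le\kappa\theta\, t_i(x^*)$ for all $i$, then $PoAdv\le1/\theta$.*

*Proof.* The proof of Theorem 1 shows that $\underline t_i$ is concave on the polytope, with $\underline t_i(0)=0$ and $\underline t_i(x^*)=t_i(x^*)$. So $\underline t_i(\theta x^*)\ge\theta t_i(x^*)\ge c(\theta x_i^*)$, and $L(x^*)\ge\theta R^*$. ∎

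**Splitting the net revenue:** To analyze an individual market, we charge the adversary's gain to the parts of the menu that create it. Let $g_i=b_i-c$ and $M_x=P_x-c$. Define the *reserve* $\sigma_x$ and the *accumulated net revenue* $W_x$ by
$$\sigma_x(z)=M_x(z)-\min_{u\le z}M_x(u),\qquad W_x(z)=\int_0^zQ_{k_x(u)}P_x'(u)\,du+\mu\min_{u\le z}M_x(u).$$
The reserve is the amount by which the margin $M_x$ can fall before the adversary's gain rises. Define also
$$w_i(y,z,\sigma)=Q_i\big(b_i(z)-b_i(y)\big)-\mu\big(\sigma+g_i(z)-g_i(y)\big)^-,$$
$$h_i(z)=w_i(0,z,0)=Q_ib_i(z)-\mu\, g_i(z)^-,\qquad S_i=\max_{[0,1]}h_i .$$
The function $f_i=Q_ib_i+\mu g_i$ is concave, and
$$w_i(y,z,\sigma)=\min\big\{Q_i(b_i(z)-b_i(y)),\ f_i(z)-f_i(y)+\mu\sigma\big\}. \tag{6}$$
Hence $w_i$ is concave in $z$ and nondecreasing in $\sigma$, and $h_i$ is concave. We call $G_i(x)=W_x(x_i)-W_x(x_{i-1})$ the *contribution* of contract $i$.

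**Lemma 2.** *Let $x\in X$ and $x_{i-1}\le y\le z\le x_i$.*

*(a) We have $\Phi(x)=\sum_jG_j(x)$, and*
$$\sigma_x(z)=\big(\sigma_x(y)+g_i(z)-g_i(y)\big)^+,\qquad W_x(z)-W_x(y)=w_i(y,z,\sigma_x(y)).$$

*(b) $W_x(z)-W_x(y)\le h_i(z)-h_i(y)$.*

*(c) If $x$ maximizes $\Phi$, then $G_j(x)\ge0$ for every $j$.*

*Proof Sketch.* Part (a) holds because $M_x$ is concave between consecutive levels. Part (b) follows from $\sigma_x(y)\le g_i(y)^+$. For (c), shorten a segment with negative contribution and move all later segments to the left. By concavity, no later contribution falls. ∎

The function $R$ is a sum of univariate functions, so $R(x\wedge x')+R(x\vee x')=R(x)+R(x')$. Its maximizers therefore form a compact set that is closed under coordinatewise minima. Let $x^{\min}$ be the least maximizer.

**Theorem 2.** *Under the assumptions of Section 3:*

1. *$R^*/\sum_iS_i\le PoAdv\le R^*/\max_iS_i$.*
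2. *$PoAdv<\infty$ if and only if $\big((1-\rho)Q_i+\rho\kappa\big)b_i'(0)>\rho\,C'(0)$ for some $i$. Here $b_i'(0)=\infty$ is allowed.*
3. *$PoAdv=1$ if and only if $C(x_i^{\min})\le\kappa\, t_i(x^{\min})$ for all $i$.*

*Proof.* 1. Setting $x_j=0$ for $j<i$ and $x_j=z$ for $j\ge i$ gives $\Phi(x)=h_i(z)$. So $V\ge\max_iS_i$. For any $x\in X$, concavity and $h_i(0)=0$ give $h_i(x_{i-1})\ge\min\{0,h_i(x_i)\}$. Lemma 2(b) then yields $G_i(x)\le h_i(x_i)^+\le S_i$. So $V\le\sum_iS_i$.

2. By part 1, $V>0$ exactly when some $h_i=\min\{Q_ib_i,f_i\}$ takes a positive value. Since $f_i(z)>0$ forces $b_i(z)>0$, this happens exactly when some $f_i$ takes a positive value. As $f_i$ is concave with $f_i(0)=0$, that is equivalent to $f_i'(0)>0$. Multiplying by $1-\rho$ gives the stated inequality.

3. The condition gives $\Phi(x^{\min})=R^*$. Conversely, suppose $\Phi(x)=R^*$. Then $x$ maximizes $R$, and $M_x(x_j)\ge0$ for all $j$. Concavity between levels gives $M_x\ge0$ on $[0,x_n]$. Since $x^{\min}\le x$, (3) gives $M_{x^{\min}}\ge M_x\ge0$ on $[0,x_n^{\min}]$, which implies the condition. ∎

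## 5 Approximation Algorithm

Theorem 1 is exact for the worst market consistent with a menu. For an arbitrary market, efficient exact computation is impossible unless P = NP. Below, piecewise linear functions are given by their rational breakpoints and values.

**Theorem 3.** *Fix any rational $\rho,\gamma,\phi$ in the ranges of Section 3. Computing $R_A^*$, or $PoAdv$, is NP-hard. This holds even if $q_i=1/n$, $C$ is linear, and the $b_i$ are piecewise linear, concave and satisfy ID.*

*Proof Sketch.* We reduce from Partition. In a Lagrangian upper bound on $\Phi$, each type $i<n$ has exactly two optimal levels. Switching between them changes the top payment in proportion to the $i$-th integer. The bound is attained exactly when these choices leave the adversary with zero gain from the top contract. ∎

The obstacle to approximation is that $\Phi$ is a difference of two quantities that may nearly cancel. Lemma 2(c) removes it, because at an optimum $\Phi$ is a sum of nonnegative terms. Lemma 2(b) then indicates which levels to try. For $\tau>0$, let
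$$\Gamma_i=\big\{\min\{z:h_i(z)=k\tau\}:k=0,1,\dots,\lfloor S_i/\tau\rfloor\big\}.$$

**Lemma 3.** *There is $x'\in X$ with $\Phi(x')\ge V-n\tau$ such that, for every $i$, $x_i'\in\Gamma_i\cup\{x'_{i-1}\}$ and $G_i(x')\ge0$.*

*Proof Sketch.* Round an optimal vector down. Each contract loses at most $\tau$ on the piece it gives up. It loses nothing on the piece it takes over from lower types. ∎

Algorithm 1 searches these vectors. It rounds contributions but keeps reserves exact, since an error in the reserve would be multiplied by $\mu$.

> **Algorithm 1.** *Input:* a market and $\eta\in(0,1]$. *Output:* a vector $x\in X$, priced as in Lemma 1.
>
> 1. Set $\tau=\max_iS_i$. If $\tau=0$, return $x=0$.
> 2. Compute $\Gamma_1,\dots,\Gamma_n$. Start with the single state (level, score, reserve) $=(0,0,0)$.
> 3. For $i=1,\dots,n$, form the states of stage $i$ from each state $(y,\ell,\sigma)$ of stage $i-1$:
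>    - Copy the state, recording $x_i=y$.
>    - For each $z\in\Gamma_i$ with $z>y$ and $w=w_i(y,z,\sigma)\ge0$, create $\big(z,\ \ell+\lfloor w/\tau\rfloor,\ (\sigma+g_i(z)-g_i(y))^+\big)$, recording $x_i=z$.
>    - Among new states with the same level and score, keep one of largest reserve.
> 4. Let $x$ be the vector recorded by a final state of largest score. If $2n\tau\le\eta\,\Phi(x)$, return $x$. Otherwise halve $\tau$ and go to step 2.

**Theorem 4.** *Under the assumptions of Section 3, Algorithm 1 returns a feasible menu with revenue at least $R_A^*/(1+\eta)$. Consequently,*
$$PoAdv\le\frac{R^*}{\Phi(x)}\le(1+\eta)\,PoAdv .$$
*The algorithm uses $O(n^5/\eta^3)$ arithmetic operations and evaluations of the $b_i$ and $C$. It also maximizes each $h_i$ once and solves $O(n^2/\eta)$ equations $h_i(z)=k\tau$. For rational parameters and piecewise linear $b_i$ and $C$, its running time is polynomial in the input length and $1/\eta$.*

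*Proof Sketch.* A larger reserve never hurts later contracts, so the table matches the vector of Lemma 3 up to a rounding error of $\tau$ per stage. Each pass therefore finds $\Phi(x)\ge V-2n\tau$. The algorithm stops with $\tau>\eta V/(8n)$, so all grids and score ranges have size $O(n/\eta)$. ∎

## 6 Numerical Examples

**An unbounded improvement:** Take $q_1=q_2=1/2$ and $0<\delta<1/2$, with
$$b_1(\epsilon)=\min\{\epsilon,\delta\},\qquad b_2(\epsilon)=\epsilon,\qquad C(\epsilon)=\epsilon/2+\Lambda(\epsilon-1+\delta)^+ .$$
The unique non-adversarial optimum is $x^*=(\delta,1)$. Its price curve is $P(\epsilon)=\epsilon$, and $R^*=(1+\delta)/2$.

For large $\Lambda$, the cost is Intermediate, with $\Delta=0$ and $\alpha=\Lambda\delta-1/2$, and no permitted fine repairs the top contract. The algorithm of NS then sells level $\delta$ to both types, so (1) equals $(1+\delta)/(2\delta)$.

This market is its own lower market. The vector $(\delta,1-\delta)$ deters the adversary and has $\Phi=1/2$, so (5) is at most $1+\delta$. For $\delta=0.01$, the bound falls from $50.5$ to at most $1.01$.

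**The market studied by NS:** Their experiments use $b_i(\epsilon)=i(1-e^{-10\epsilon/i})$, $C(\epsilon)=6(e^\epsilon-1)$ and $\phi=0.95$. We have $b_1'(0)=10>6=C'(0)$ and $\kappa\ge1$. By Theorem 2, $PoAdv$ is finite for all $\rho$ and $\gamma$.

If $\gamma\le0.09$, then $\kappa>10.6$, so $\kappa b_1(1)>C(1)$. Concavity gives $\kappa b_1\ge C$ on $[0,1]$, and ID gives $t_i(x)\ge b_1(x_i)$. Thus $PoAdv=1$ for every $\rho$. The best ratio that NS report for their approximation is $1.43$.

## 7 Related Work

The closest work is NS. The model, the notion of $PoAdv$ and the idea of exchanging price for fines are theirs. Pei (2020) surveys the surrounding literature on data pricing. We know of no later improvement of their bounds. Formula (2) goes back to classical screening (Maskin and Riley 1984).

Objectives that combine expected and worst-case payoffs also arise in robust contracting. Auster (2018) studies such a mixture under common values. Mishra, Patil and Pavan (2025) characterize procurement under a worst-case guarantee, which imposes one payoff constraint per type, much as the adversary does here. Our concern is instead the revenue ratio and its computation.

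Several approximation schemes are known for other pricing models. Chen, Huh and Kandasamy (2024) give additive approximations for data pricing, with discretizations of size exponential in the number of types. Iyer et al. (2025) give a multiplicative scheme for selling services, for a constant number of types and profit at least a constant fraction of cost. Neither model has an adversary of the present kind. Using ID and concavity, we need no restriction on the number of types or on the profit margin.

We borrow three standard tools. The reserve update in Lemma 2(a) is the queueing recursion of Lindley (1952). Rounding values while keeping a resource exact comes from knapsack algorithms (Ibarra and Kim 1975). The existence of a least maximizer is a lattice argument in the style of Topkis (1978).

## 8 Conclusion

For concave benefits with increasing differences and a convex attack cost, a convex program gives the exact worst-case price of adversary consistent with a non-adversarial menu. For an individual piecewise linear market, the price of adversary is NP-hard to compute but has a fully polynomial-time approximation scheme. We have not tried to optimize the exponents in its running time.

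## Appendix

### Lemma 1

*Proof.* The stated contracts meet the steady revenue constraints with equality. An honest buyer pays $t_i(x)$ in expectation, and an adversary pays $\kappa t_i(x)$.

Treat leaving as contract $0$. Type $i$'s utility from contract $k$ minus his utility from contract $k-1$ is
$$(b_i-b_k)(x_k)-(b_i-b_k)(x_{k-1}).$$
By ID, this is nonnegative for $k\le i$ and nonpositive for $k>i$. So IC and IR hold, and the revenue is $(1-\rho)\Phi(x)$.

Now take any feasible menu. Reassign each type $i$ to a contract of largest level among his favorites. Call its level $x_i$ and its honest payment $\tilde t_i$. Payments among his favorites equal $b_i(\epsilon)$ minus a constant, so his payment does not fall. No contract is added, so the adversary's gain does not rise.

Suppose $x_{i+1}<x_i$. Type $i$ weakly prefers his contract to that of type $i+1$, and by ID so does type $i+1$. This contradicts the choice of $x_{i+1}$. Hence $x\in X$.

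IR for type 1 and the downward IC constraints give $\tilde t_i\le t_i(x)$ by induction. The steady revenue constraint says $\gamma s_i\le\phi\tilde t_i$. Therefore
$$p_i+s_i=\tilde t_i+(1-\gamma)s_i\le\kappa\tilde t_i\le\kappa t_i(x).$$
So the stated menu for $x$ collects at least as much from each honest type and gives the adversary no more. ∎

### Theorem 1

*Proof.* The function $m_i(u)$ is nonnegative, nonincreasing in $u$ and nondecreasing in $i$. So the $\underline b_i$ are continuous, concave and nondecreasing, vanish at $0$, and satisfy ID. Write $X_a=\{x\in X:x\le a\}$.

**Concavity:** For $u<a_j$ we have $a_{j+1}>u$, and hence $m_{j+1}(u)=\max\{m_j(u),v_{j+1}\}$. So $\underline d_j'=(v_{j+1}-m_j)^+$ is nondecreasing on $[0,a_j)$, and $\underline d_j$ is convex on $[0,a_j]$. By (2), each $\underline t_i$ is concave on $X_a$. Since $c$ is convex, $\underline\Phi$ is concave on $X_a$.

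**Comparison of payments:** We claim that
$$t_i(x)\ge\underline t_i(x)\quad\text{for }x\in X_a,\qquad\text{and}\qquad t_i(a)=\underline t_i(a). \tag{7}$$
Cut $[0,x_i]$ at the points $a_j$. For the inequality, it suffices to prove
$$\int_{a_{j-1}}^zb'_{k_x(u)}(u)\,du\ \ge\ \int_{a_{j-1}}^zm_{k_x(u)}(u)\,du \tag{8}$$
whenever $a_{j-1}<z\le\min\{a_j,x_n\}$.

Let $u\in[a_{j-1},z)$ and $k=k_x(u)$. We have $a_l>u$ exactly when $l\ge j$. Since $a_k\ge x_k>u$, it follows that $k\ge j$ and
$$m_k(u)=\max\{v_j,\dots,v_k\}.$$
This quantity is nondecreasing in $u$, because $k_x$ is. So there is $z'\in[a_{j-1},z]$ such that it equals $v_j$ before $z'$ and exceeds $v_j$ after $z'$.

Before $z'$, ID gives $b_k'\ge b_j'$. The number $v_j$ is the average slope of the concave function $b_j$ on $[a_{j-1},a_j]$, so
$$b_j(z')-b_j(a_{j-1})\ge v_j(z'-a_{j-1}).$$
This proves (8) on $[a_{j-1},z']$.

After $z'$, we have $m_k(u)=v_l>0$ for some $l$ with $j<l\le k$. Here $v_l$ is the average slope of $b_l$ on $[a_{l-1},a_l]$, and $u<a_j\le a_{l-1}$. Hence $b_k'(u)\ge b_l'(u)\ge v_l$. This completes (8).

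For $x=a$ we have $k=j$ throughout $[a_{j-1},a_j)$. Thus $\underline t_i(a)=\sum_{j\le i}v_j(a_j-a_{j-1})=t_i(a)$, which proves (7).

At fixed levels, the objective is nondecreasing in each payment. So (7) gives $\Phi\ge\underline\Phi$ on $X_a$, with equality at $a$. This proves part 1. Part 2 follows from Lemma 1 and $V\ge L(x^*)\ge\underline\Phi(0)=0$.

**Attainment:** Let $x\in X$ and $x'=x\wedge a\in X_a$. The function $\underline b_i$ is constant on $[a_i,1]$, so $\underline b_i(x_i')=\underline b_i(x_i)$. Each $\underline d_j$ is nondecreasing, so (2) gives $\underline t_i(x')\ge\underline t_i(x)$. Also $c(x_i')\le c(x_i)$. Hence both $\underline R$ and $\underline\Phi$ attain their maxima over $X$ in $X_a$. In particular, $\underline V=L(a)$.

Now let $a=x^*$. By (7), $\underline R\le R\le R^*$ on $X_a$, with equality at $x^*$. So $x^*$ is non-adversarially optimal in the lower market, with the same payments and with revenue $R^*>0$. This also implies $\underline b_n(1)>0$. By Lemma 1, the price of adversary of the lower market is $R^*/L(x^*)$. ∎

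### Lemma 2

*Proof.* **(a)** On $[x_{i-1},x_i]$, the function $M_x$ equals $g_i$ plus a constant, so it is concave. Its minimum over $[y,z]$ is therefore at an endpoint, and
$$\min_{u\le z}M_x(u)-\min_{u\le y}M_x(u)=\min\{0,\ \sigma_x(y)+g_i(z)-g_i(y)\}.$$
Both recursions follow. For the same reason, the minimum of $M_x$ on $[0,x_n]$ is attained at one of $x_0,\dots,x_n$. Thus $W_x(x_n)=\Phi(x)$, while $W_x(0)=0$.

**(b)** Choose $u\le y$ with $\sigma_x(y)=M_x(y)-M_x(u)$. Since $k_x\le i$ on $[0,y)$, ID gives $\sigma_x(y)\le g_i(y)-g_i(u)$. Concavity and $g_i(0)=0$ give $g_i(u)\ge-g_i(y)^-$. Hence $\sigma_x(y)-g_i(y)\le g_i(y)^-$, and
$$\big(\sigma_x(y)+g_i(z)-g_i(y)\big)^-\ge\big(g_i(z)+g_i(y)^-\big)^-\ge g_i(z)^--g_i(y)^- .$$
Substituting this in the definition of $w_i$ and using (a) proves (b).

**(c)** Suppose $G_i(x)<0$, and let $\sigma=\sigma_x(x_{i-1})\ge0$. The penalty in $w_i$ must be positive, so $\sigma+g_i(x_i)-g_i(x_{i-1})<0$ and $\sigma_x(x_i)=0$. By continuity, some $z\in[x_{i-1},x_i)$ satisfies $\sigma+g_i(z)-g_i(x_{i-1})=0$.

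Define $x'\in X$ by $x_j'=x_j$ for $j<i$ and $x_j'=x_j-(x_i-z)$ for $j\ge i$. Contributions before $i$ are unchanged. Contract $i$ now incurs no penalty, so $G_i(x')\ge0>G_i(x)$, and it still leaves reserve $0$.

For $j>i$, the interval $[x'_{j-1},x'_j]$ is a left translate of $[x_{j-1},x_j]$. The increments of the concave functions $b_j$ and $g_j$ over it are at least as large as before. By (a), the contribution and the outgoing reserve are nondecreasing in these two increments and in the incoming reserve. Induction on $j$ gives $G_j(x')\ge G_j(x)$ for all $j>i$. So $\Phi(x')>\Phi(x)$, a contradiction. ∎

### Theorem 3

*Proof.* Partition asks whether given positive integers $A_1,\dots,A_{n-1}$ admit signs $e_i\in\{\pm1\}$ with $\sum_ie_iA_i=0$. It is NP-complete (Karp 1972). We let levels range over $[0,n]$; dividing them by $n$ restores the original range.

**Construction:** Let $q_i=1/n$, and put
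$$\lambda=\min\{1,\mu/2\},\qquad\omega_i=Q_i+\lambda,\qquad\xi=\frac1{4n^2},\qquad\delta=\frac1{128n^3}.$$
Then $1/n<\omega_i\le2$ and $\omega_i-\omega_{i+1}=1/n$. Let $\nu_1=3/2$ and $\nu_i=1$ for $i\ge2$, and put $\beta_i=\omega_i\nu_i-\xi(n-i)$. Then
$$\beta_i-\beta_{i+1}\ge1/n-\xi\ge2\xi,\qquad\beta_1\le3,\qquad\beta_n=\lambda+1/n .$$
Let $B$ be continuous, with $B(0)=0$ and slope $\beta_i$ on $(i-1,i)$. For $i<n$, define
$$K_i=\Big(\frac1{\omega_{i+1}}-\frac1{\omega_i}\Big)\big(\beta_i+\beta_{i+1}+2\xi(n-1-i)\big)>0,\qquad\delta_i=\frac{\zeta A_i}{K_i},$$
where $\zeta>0$ is chosen so that $\max_i\delta_i=\delta$. Let
$$\pi_i(u)=-\xi\,\big|\,|u-i|-\delta_i\big|\quad(i<n),\qquad F_i=B+\sum_{j=i}^{n-1}\big(\pi_j-\pi_j(0)\big),\qquad b_i=\frac{F_i}{\omega_i}.$$
The function $\pi_i$ is maximized exactly at $i\pm\delta_i$, where it is zero. Finally, let
$$T=b_n(n)-\frac12\sum_{i<n}\big(d_i(i-\delta_i)+d_i(i+\delta_i)\big),\qquad c(u)=\frac{Tu}n,\qquad C=\kappa c .$$
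All these data are rational and computable in polynomial time.

**The benefits are admissible:** The slopes of $F_i$ lie in $[1/(2n),4]$, so those of $b_i$ lie in $(0,4n]$. The slope of $\pi_j$ increases only at $u=j$, by $2\xi$. At that point the slope of $B$ drops by at least $2\xi$. Hence each $b_i$ is concave. Moreover,
$$d_i=\Big(\frac1{\omega_{i+1}}-\frac1{\omega_i}\Big)F_{i+1}-\frac{\pi_i-\pi_i(0)}{\omega_i}. \tag{9}$$
Thus $\omega_i\omega_{i+1}d_i'=F_{i+1}'/n-\omega_{i+1}\pi_i'\ge1/(2n^2)-2\xi=0$, which is ID.

**Candidate menus:** For a sign vector $e$, let $x_i^e=i+e_i\delta_i$ for $1\le i<n$, and $x_n^e=n$. On $[i-\delta_i,i+\delta_i]$, each $\pi_j$ with $j>i$ has slope $\xi$. So (9) gives
$$d_i(i+\delta_i)-d_i(i-\delta_i)=K_i\delta_i=\zeta A_i .$$
By (2),
$$c(n)-t_n(x^e)=\frac\zeta2\sum_{i<n}e_iA_i . \tag{10}$$

On $[i-1+\delta,\,i-\delta]$, the function $b_i$ has slope $(\beta_i+\xi(n-i))/\omega_i=\nu_i$. The interval $[x^e_{i-1},x^e_i]$ contains this one and is longer by at most $4\delta$. So the increment of $b_i$ over it is within $16n\delta$ of $\nu_i$. With $E=16n^2\delta=1/(8n)$, we obtain
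$$|t_i(x^e)-(i+\tfrac12)|\le E\qquad(1\le i\le n).$$
By (10), $T$ is the mean of $t_n(x^e)$ and $t_n(x^{-e})$. Hence $|T-(n+\frac12)|\le E$, and in particular $0<T<n+1$. For $1\le i<n$,
$$c(x_i^e)\le i+\frac i{2n}+E+2\delta\le i+\frac12-2E<t_i(x^e). \tag{11}$$

**An upper bound and its equality case:** For $x\in X$, put $D=c(x_n)-t_n(x)$. Since $0<\lambda<\mu$, the penalty in $\Phi$ is at least $\mu D^+\ge\lambda D$, and the last inequality is strict unless $D=0$. Therefore
$$\begin{aligned}\Phi(x)\le R(x)-\lambda D&=\sum_i\big(F_i(x_i)-F_i(x_{i-1})\big)-\lambda c(x_n)\\&=(B-\lambda c)(x_n)+\sum_{i<n}\big(\pi_i(x_i)-\pi_i(0)\big)\\&\le B(n)-\lambda T-\sum_{i<n}\pi_i(0)=:H .\end{aligned}$$
The last step uses that $B-\lambda c$ is strictly increasing, since $\beta_n=\lambda+1/n>\lambda T/n$. This also shows $H>0$.

If $\Phi(x)=H$, then $x=x^e$ for some $e$, and $D=0$. By (10), $e$ solves Partition. Conversely, if $e$ solves Partition, then (10) and (11) show that $D=0$ and that the penalty vanishes at $x^e$. So $\Phi(x^e)=H$. Thus Partition has a solution exactly when $R_A^*\ge(1-\rho)H$, or equivalently $PoAdv\le R^*/H$.

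It remains to see that $R^*$ is computable in polynomial time. Confine each coordinate to one cell of the common subdivision of the $b_i$. On the resulting part of $X$, the function $R$ is linear, and every vertex has all its coordinates at cell endpoints. So some maximizer of $R$ uses only such endpoints. Since $R$ is separable, dynamic programming over pairs (type, endpoint) finds it. ∎

### Lemma 3

*Proof.* **The grid:** For $u\in[0,1]$, let $[u]_i$ be the largest point of $\Gamma_i$ that is at most $u$. It exists because $0\in\Gamma_i$. We claim that
$$h_i(u)-h_i(y)\le\tau\qquad\text{whenever }[u]_i\le y\le u. \tag{12}$$
Let $h_i([u]_i)=k\tau$. Then $h_i(u)<(k+1)\tau$, since otherwise continuity would put the first point of value $(k+1)\tau$ in $([u]_i,u]$. Concavity gives $h_i(y)\ge\min\{k\tau,h_i(u)\}$. These two facts imply (12).

**Rounding:** Let $x$ maximize $\Phi$. Call $i$ *kept* if $[x_i]_i>x_{i-1}$. Put $x_i'=[x_i]_i$ if $i$ is kept, and $x_i'=x'_{i-1}$ otherwise. By induction, $x'\in X$ and $x'\le x$. It suffices to prove that, for each $i$,
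$$G_i(x')\ge\max\{0,\ G_i(x)-\tau\}.$$

If $i$ is not kept, then $G_i(x')=0$. Also $[x_i]_i\le x_{i-1}\le x_i$, so Lemma 2(b) and (12) give $G_i(x)\le\tau$.

If $i$ is kept, write $y'=x'_{i-1}$, $y=x_{i-1}$ and $z=x_i'$. Then $y'\le y<z\le x_i$. Since $\sigma_x(y)=\max_{u\le y}(M_x(y)-M_x(u))$, (3) gives $\sigma_{x'}(y)\ge\sigma_x(y)$. We split $G_i(x')$ at $y$.

*The piece $[y,z]$.* Let $\psi(u)=w_i(y,u,\sigma_x(y))$. This function is concave, $\psi(y)=0$, and $\psi(x_i)=G_i(x)\ge0$ by Lemma 2(c). So $\psi(z)\ge0$. Lemma 2(b) and (12) give $\psi(x_i)-\psi(z)=W_x(x_i)-W_x(z)\le\tau$. Since $w_i$ is nondecreasing in the reserve,
$$W_{x'}(z)-W_{x'}(y)\ge\psi(z)\ge\max\{0,\ G_i(x)-\tau\}.$$

*The piece $[y',y]$.* We show that $W_{x'}(y)-W_{x'}(y')=w_i(y',y,\sigma_{x'}(y'))$ is nonnegative. If $\sigma_{x'}(y)>0$, the reserve recursion shows that the penalty in this term is zero, so the term is nonnegative. Otherwise $\sigma_x(y)=0$ as well. Then (6) and $G_i(x)\ge0$ give $f_i(x_i)\ge f_i(y)$. Since $f_i$ is concave and $x_i>y$, it is nondecreasing on $[0,y]$. So both entries of the minimum in (6) for $w_i(y',y,\sigma_{x'}(y'))$ are nonnegative.

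Adding the two pieces completes the proof. ∎

### Theorem 4

*Proof.* If $\max_iS_i=0$, then $V=0$ by Theorem 2 and the output is optimal. Assume from now on that $V>0$.

**One pass:** Each state of stage $i$ records a prefix $x_1\le\dots\le x_i$. Extend it to a vector $x\in X$ by repeating its last level. By Lemma 2(a), the stored reserve is $\sigma_x(x_i)$, and the score $\ell$ satisfies
$$0\le\ell\tau\le\Phi(x)\le V. \tag{13}$$

Let $x'$ be the vector of Lemma 3. We claim that stage $i$ retains a state $(x_i',\ell,\sigma)$ with
$$\sigma\ge\sigma_{x'}(x_i')\qquad\text{and}\qquad\ell\tau\ge W_{x'}(x_i')-i\tau .$$
This holds at stage $0$. Take such a state at stage $i-1$. If $x_i'=x'_{i-1}$, its copy has the required properties.

Otherwise $x_i'\in\Gamma_i$, and monotonicity in the reserve gives
$$w_i(x'_{i-1},x_i',\sigma)\ge G_i(x')\ge0 .$$
So the extension to $x_i'$ is created. Its score rises by at least $G_i(x')/\tau-1$, and its reserve is at least $\sigma_{x'}(x_i')$. In both cases, pruning keeps a state with the same level and score and no smaller reserve. This proves the claim.

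By the claim, (13) and Lemma 3, the vector $x$ of step 4 satisfies
$$\Phi(x)\ge V-2n\tau. \tag{14}$$

**Stopping:** When the algorithm stops, (14) gives $V\le\Phi(x)+2n\tau\le(1+\eta)\Phi(x)$. Lemma 1 turns this into the stated guarantees.

If $\tau\le\eta V/(4n)$, then (14) gives $\Phi(x)\ge V/2$, so $\eta\Phi(x)\ge2n\tau$ and the algorithm stops. By Theorem 2, the initial $\tau$ lies in $[V/n,V]$. Hence every pass has $\eta V/(8n)<\tau\le V$.

**Running time:** Put $N=1+V/\tau\le2V/\tau$. Each $\Gamma_i$ has at most $N$ points, since $S_i\le V$. By (13), there are at most $N$ scores. So a stage has at most $nN^2$ states, each with at most $N+1$ successors. With back pointers for the prefixes, a pass takes $O(n^2N^3)$ operations and solves $O(nN)$ equations. These bounds grow geometrically as $\tau$ is halved, and $N=O(n/\eta)$ in the last pass. The totals are therefore $O(n^5/\eta^3)$ and $O(n^2/\eta)$.

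For rational piecewise linear inputs, each $h_i$ is an explicitly computable piecewise linear function. Thus $S_i$, $\tau$ and all grid points are rationals of polynomial length, computable in polynomial time. Each reserve is a sum of at most $2n$ values $\pm g_j(z)$ at grid points, so it also has polynomial length. The running time is therefore polynomial in the input length and $1/\eta$. ∎
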